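\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rel}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reliability optimization in expected polynomial time]{Exact reliability optimization in expected polynomial time: series-parallel graphs and bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A basic task in network design is to select, within a budget, the subgraph of largest all-terminal reliability. Exact methods for it have been tested on series-parallel graphs with random edge reliabilities, where many instances with a hundred edges remain unsolved. We ask whether such instances are inherently hard.

We prove that they are not. If the edge reliabilities are drawn independently with bounded density, then for every graph of bounded treewidth, every cost vector and every budget, an exact optimum can be found in expected polynomial time. The main step holds for all graphs: branching on the edges in order of decreasing cost, with local bounds of inverse-polynomial accuracy, produces a tree of linear expected size. Both hypotheses are needed. With prescribed reliabilities the problem is NP-hard on series-parallel graphs, even for unit costs and a single redundant edge. With random reliabilities, bounded treewidth characterizes the tractable minor-closed classes, unless $\mathcal{NP}=\mathcal{RP}$.
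\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Deciding which links to build so that a network is likely to survive random failures is one of the oldest tasks in network design. Its usual measure of success is the \emph{all-terminal reliability}, the probability that a graph stays connected when its edges fail independently. The review by Brown et al.~\cite{Brown} describes the history of the subject. This paper determines on which minor-closed classes of graphs the most reliable design within a budget can be found exactly, once the data are slightly random.

Evaluating the reliability of one given graph is $\#\mathcal{P}$-hard~\cite{ProvanBall}. It takes linear time on series-parallel graphs, by the reductions of Satyanarayana and Wood~\cite{SW}, and on graphs of bounded treewidth~\cite{GM}. Optimization remains difficult when evaluation is easy. On two vertices joined by parallel edges it is already a knapsack problem, and Chern~\cite{Chern} proved that allocating redundancy in a series system is $\mathcal{NP}$-hard. In both cases the difficulty comes from unequal costs.

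Barrera, Moreno, Mu\~noz and Romero~\cite{BMMR} developed an exact method for series-parallel graphs. They relax each reduction by its concave envelope and tighten the envelopes locally during branch-and-bound. In their experiments the edge reliabilities are uniform between $0.9$ and $1$, and only the number of selected edges is constrained. Local tightening proves decisive. Even so, when $60$ out of $100$ edges may be selected, their best configuration solves $17\%$ of the instances in three hours. This suggests a question that, to our knowledge, has not been considered: are random instances of this kind inherently hard, or can good enough local bounds keep the tree small?

For linear objectives, such questions are well understood through smoothed analysis~\cite{ST}. Beier and V\"ocking~\cite{BV1} solved random knapsack problems in expected polynomial time by showing that there are few Pareto-optimal solutions. They later related the smoothed complexity of linear binary problems to pseudopolynomial solvability~\cite{BV2}, using an isolation lemma in the spirit of~\cite{MVV}. R\"oglin and Teng~\cite{RT} strengthened this to expected polynomial time and treated any fixed number of linear criteria. Nonlinear functions of a few linear criteria are studied in~\cite{ANRV}. Dey, Dubey and Molinaro~\cite{DDM} bounded the branch-and-bound trees of random packing problems by counting near-optimal solutions. These results do not cover the reliability, which is a polynomial of unbounded degree in the random data. Indeed, their two main tools fail for it: the best design can be exponentially close to the second best, and the number of Pareto-optimal designs can be superpolynomial (Remark~\ref{rem:pareto}).

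We show that the problem is tractable nevertheless. Near-ties are measured on a scale that belongs to each node of the tree and may be exponentially small. If one always branches on the most expensive undecided edge, the reliability of that edge has a substantial effect on this very scale, and so its randomness breaks the tie. For every graph with $m$ edges, the resulting search selects at most $8(m+1)$ nodes in expectation (Theorem~\ref{thm:tree}). The bounds it needs can be computed in polynomial time when the treewidth is bounded (Theorem~\ref{thm:main}). Thus the conclusion of~\cite{BV1}, which corresponds to graphs with two vertices, extends to all graphs of bounded treewidth, with arbitrary costs and budget. We also prove that the test problem of~\cite{BMMR} is $\mathcal{NP}$-hard without randomness (Theorem~\ref{thm:np}), and that randomness does not suffice on any minor-closed class of unbounded treewidth (Theorem~\ref{thm:planar}).

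Section~\ref{sec:defs} sets up the model and derives an inequality from a log-concavity theorem of Br\"and\'en and Huh. Section~\ref{sec:main} contains the results. The algorithm is given in Subsection~\ref{sec:alg}, its tree is analyzed in Subsection~\ref{sec:tree}, its bounds are constructed in Subsection~\ref{sec:bounds}, and the hardness results follow in Subsection~\ref{sec:limits}. Section~\ref{sec:concl} lists what remains open.

\section{Definitions and a concavity property}\label{sec:defs}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $E=\{1,\dots,m\}$. Parallel edges are allowed, and loops are not. Edge $e$ survives with probability $p_e$, its \emph{elementary reliability}, and fails with probability $q_e=1-p_e$, independently of the other edges. Each $p_e$ is a multiple of $2^{-L}$ in $(0,1)$, where $L\ge2$. For $F\subseteq E$, let $\Rel(F)$ be the probability that the surviving edges of $F$ connect all of $V$.

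We are given nonnegative integer costs $c_e$ and a budget $b$, written in binary. A \emph{design} is a set $F\subseteq E$ such that $(V,F)$ is connected and $c(F)=\sum_{e\in F}c_e\le b$. We assume that a design exists, and consider the problem
\begin{equation}\label{eq:problem}
\max\{\Rel(F): F\text{ is a design}\}.
\end{equation}
For $H\subseteq E$, let $\rho(H)$ be the largest reliability of a design contained in $H$, or $0$ if there is none. The optimal value is $\rho=\rho(E)$.

For an integer $\phi\ge1$, we call the reliabilities \emph{$\phi$-random} if they are independent random variables with
\begin{equation}\label{eq:model}
\mathbb{P}[p_e=x]\le\phi\,2^{-L}\quad\text{for all $e$ and $x$},\qquad\text{where } 2^L\ge\phi m^2L .
\end{equation}
The first condition is the discrete form of having density at most $\phi$. The second asks for only $O(\log(\phi m))$ bits of precision. The graph, costs, budget and distributions are arbitrary, but they are fixed before the reliabilities are drawn. The algorithm sees the drawn values and knows $\phi$. By the \emph{uniform model} we mean that each $p_e$ is uniform on the multiples of $2^{-L}$ in $[0.9,1)$, with $L\ge7$ and $2^L\ge11m^2L$. This is the distribution used in~\cite{BMMR}, and it is $11$-random.

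For a design $A$ and an edge $e\in A$, conditioning on the state of $e$ gives
\begin{equation}\label{eq:slope}
\Rel(A)=\Rel(A-e)+p_e\,s_e(A),\qquad 2^{-(m-1)L}\le s_e(A)\le1 .
\end{equation}
Here $s_e(A)$, the Birnbaum importance of $e$, is the probability that the survivors of $A-e$ connect $V$ together with $e$ but not without it. It does not depend on $p_e$. For the lower bound, extend $e$ to a spanning tree in $A$, and consider the event that the survivors of $A-e$ are exactly the other edges of this tree. In particular, adding an edge to a connected spanning subgraph strictly increases its reliability.

We need one further property: if many edges together improve a network, then one of them alone gives a fair share of the improvement. We use the following theorem of Br\"and\'en and Huh (\cite[Theorem~1 and the remark after it]{BH1}; see also \cite[Section~4.3]{BH2}). For every matroid with rank function $\operatorname{rk}$ and every $0<\theta\le1$, the polynomial
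\[
\sum_{S}\theta^{-\operatorname{rk}(S)}\prod_{e\in S}x_e ,
\]
summed over all subsets of the ground set, is log-concave on the nonnegative orthant.

\begin{lemma}\label{lem:concave}
If $D\subseteq K\subseteq E$ and $\Rel(D)>0$, then
\[
\ln\frac{\Rel(K)}{\Rel(D)}\le L\sum_{f\in K\setminus D}\frac{\Rel(D+f)-\Rel(D)}{\Rel(D)} .
\]
\end{lemma}

\begin{proof}
Let $C_G(x)=\sum_S\prod_{e\in S}x_e$, where $S$ ranges over the edge sets that connect $V$. Apply the quoted theorem to the graphic matroid, multiply by $\theta^{n-1}$, and let $\theta\to0$. Pointwise limits preserve log-concavity, so $C_G$ is log-concave for every connected graph $G$.

Now replace each edge $e$ by $N$ parallel copies, each with variable $w_e/N$. It follows that $C_G$, evaluated at $x_e=(1+w_e/N)^N-1$, is log-concave in $w\ge0$. Let $N\to\infty$ and multiply by $\exp(-\sum_ew_e)$. The result is the reliability of $G$ when edge $e$ survives with probability $1-\exp(-w_e)$, which is therefore log-concave in $w$.

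Put $w_f=-\ln q_f$. Let $g(\lambda)$ be the reliability of $K$ when the edges of $D$ keep their probabilities and each $f\in K\setminus D$ survives with probability $1-\exp(-\lambda w_f)$. Then $g(0)=\Rel(D)$, $g(1)=\Rel(K)$, and $\ln g$ is concave on $[0,1]$. Hence
\[
\ln\frac{\Rel(K)}{\Rel(D)}\le\frac{g'(0)}{g(0)}=\sum_{f\in K\setminus D}\frac{w_f}{p_f}\cdot\frac{\Rel(D+f)-\Rel(D)}{\Rel(D)} .
\]
Finally, $-\ln(1-p)/p$ increases with $p$, so $w_f/p_f\le L\ln2/(1-2^{-L})\le L$.
\end{proof}

We claim no novelty for the log-concavity in this proof. Kova\v{c}evi\'c~\cite[Theorem~5.1]{Kov} proves its counterpart for samples of a fixed size, and the substitution $p=1-\exp(-w)$ was used in~\cite{DRY} to make the expected rank concave.

\section{Optimizing the reliability when the data are random}\label{sec:main}

\subsection{A branch-and-bound scheme with local bounds}\label{sec:alg}

Number the edges so that
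\[
c_1\ge c_2\ge\dots\ge c_m ,
\]
breaking ties without regard to the reliabilities. A \emph{node} $v$ of depth $i$ decides the first $i$ edges. It accepts a set $I_v\subseteq\{1,\dots,i\}$ and rejects the others. The edges not rejected form the set $K_v=I_v\cup\{i+1,\dots,m\}$, and the \emph{designs of $v$} are the designs $F$ with $I_v\subseteq F\subseteq K_v$. We only create nodes that have a design, which is tested by a minimum spanning tree computation. If $i<m$, then $v$ \emph{branches on} edge $i+1$: its child $v^0$ rejects this edge and its child $v^1$ accepts it.

Let $\rho_v>0$ be the largest reliability of a design of $v$. It lies between the trivial bounds $0$ and $\Rel(K_v)$. The \emph{scale} of $v$ is its distance to the nearer of the two,
\[
\Delta_v=\min\{\rho_v,\ \Rel(K_v)-\rho_v\}.
\]
We call a bound $U_v$ \emph{$\eps$-accurate} if
\begin{equation}\label{eq:accurate}
\rho_v\le U_v\le\rho_v+\eps\Delta_v .
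\end{equation}
Algorithm~\ref{alg:bb} is the usual best-bound search with these bounds.

\begin{algorithm}
\caption{Branch-and-bound in order of decreasing cost.}\label{alg:bb}
\begin{algorithmic}
\Require A procedure that returns an $\eps$-accurate bound $U_v$ for a node $v$
\State $\mathcal{O}\gets\{\text{the node of depth }0\}$
\Loop
\State Select a node $v\in\mathcal{O}$ with largest $U_v$ and remove it from $\mathcal{O}$
\If{$v$ has depth $m$}
\State \Return $I_v$
\EndIf
\State Add to $\mathcal{O}$ those of $v^0,v^1$ that have a design
\EndLoop
\end{algorithmic}
\end{algorithm}

At each selection, some node of $\mathcal{O}$ has an optimal design. Therefore every selected node $v$ has $U_v\ge\rho$, and so
\begin{equation}\label{eq:selected}
\rho-\rho_v\le\eps\Delta_v .
\end{equation}
At depth $m$ we have $K_v=I_v$ and $\Delta_v=0$. The algorithm thus returns an exact optimum for every input and every $\eps$. Randomness matters only for its running time.

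\subsection{The size of the branch-and-bound tree}\label{sec:tree}

The branching order is used once, in the next lemma. It says that a design that loses the branching edge falls short of $\rho_v$ by a polynomial fraction of the scale.

\begin{lemma}\label{lem:exchange}
If $v$ branches on $e$, and $A$ is a design of $v$ that contains $e$, then
\[
\rho_v-\Rel(A-e)\ge\frac{\Delta_v}{4mL}.
\]
\end{lemma}

\begin{proof}
Let $D=A-e$. If $\Rel(D)\le\rho_v/2$, the claim follows from $\Delta_v\le\rho_v$. Otherwise $D$ connects $V$. Since $I_v\subseteq D$, every $f\in K_v\setminus D$ is undecided at $v$, and so $c_f\le c_e$. Hence $D+f$ is a design of $v$, and $\Rel(D+f)\le\rho_v$. Using $\Rel(K_v)\ge\rho_v+\Delta_v$, $\rho_v/2<\Rel(D)\le\rho_v$ and Lemma~\ref{lem:concave}, we obtain
\[
\frac{\Delta_v}{2\rho_v}\le\ln\Bigl(1+\frac{\Delta_v}{\rho_v}\Bigr)\le\ln\frac{\Rel(K_v)}{\Rel(D)}\le mL\,\frac{\rho_v-\Rel(D)}{\rho_v/2}. \qedhere
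\]
\end{proof}

The selected nodes form a rooted tree $T$. A \emph{fork} is a node with two children in $T$. Which nodes are selected depends on all the reliabilities, so we now associate with each fork an event that does not mention the algorithm.

Assume $\eps\le1/(16mL)$ and put $\eta=16mL\eps$. For $e\in H\subseteq E$, we say that $e$ is \emph{critical in $H$} if there is a design $A$ with $e\in A\subseteq H$ and
\begin{equation}\label{eq:critical}
\min\{\Rel(A),\ \rho(H-e)\}\ \ge\ \rho(H)-\eta\,s_e(A).
\end{equation}
We call $A$ a \emph{witness}. This event depends only on the reliabilities of the edges in $H$.

\begin{lemma}\label{lem:fork}
If a fork $v$ branches on $e$, then $e$ is critical in every $H$ with $K_v\subseteq H\subseteq E$.
\end{lemma}

\begin{proof}
Let $u$ be a child of $v$. From $K_u\subseteq K_v$, $\rho_u\le\rho_v\le\rho$ and \eqref{eq:selected}, we get
\[
\Delta_u\le\Delta_v+(\rho_v-\rho_u)\le\Delta_v+\eps\Delta_u .
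\]
Thus $\Delta_u\le2\Delta_v$, and both children satisfy $\rho_u\ge\rho-2\eps\Delta_v$.

Let $A$ be a best design of $v^1$. By \eqref{eq:slope} and Lemma~\ref{lem:exchange},
\[
s_e(A)\ge\Rel(A)-\Rel(A-e)\ge\frac{\Delta_v}{4mL}-2\eps\Delta_v\ge\frac{\Delta_v}{8mL}.
\]
Hence $2\eps\Delta_v\le\eta\,s_e(A)$. Since $\Rel(A)=\rho_{v^1}$, $\rho(H-e)\ge\rho_{v^0}$ and $\rho\ge\rho(H)$, inequality \eqref{eq:critical} follows.
\end{proof}

In the isolation lemma for a linear objective, a tie can occur only near one threshold value of each coefficient. Here the importance $s_e(A)$ varies with $A$, and we obtain one threshold for each of its orders of magnitude.

\begin{lemma}\label{lem:rare}
Let the reliabilities be $\phi$-random, and fix $e\in H\subseteq E$. Conditionally on any values of $p_f$ for $f\ne e$, the probability that $e$ is critical in $H$ is at most
\[
\pi=\phi mL\,(3\eta+2^{-L}).
\]
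\end{lemma}

\begin{proof}
A subscript $x$ will indicate that $p_e=x$. The set of designs, the numbers $s_e(A)$ and the value $\rho(H-e)$ do not depend on $x$. Group the designs $A\subseteq H$ that contain $e$ according to the interval $(2^{-j-1},2^{-j}]$ in which $s_e(A)$ lies. By \eqref{eq:slope}, there are at most $mL$ groups.

Suppose that $A$ is a witness at $x$, that $A'$ is a witness at $x'>x$, and that they belong to the same group. Then \eqref{eq:critical} gives
\begin{align*}
\Rel_x(A)&\ge\rho_x(H)-\eta\,s_e(A)\ge\rho(H-e)-\eta\,s_e(A),\\
\Rel_{x'}(A)&\le\rho_{x'}(H)\le\rho(H-e)+\eta\,s_e(A').
\end{align*}
Subtracting, we find $(x'-x)\,s_e(A)\le\eta\,(s_e(A)+s_e(A'))\le3\eta\,s_e(A)$. So the values of $p_e$ that have a witness in a given group lie in an interval of length $3\eta$. By \eqref{eq:model}, such an interval has probability at most $\phi(3\eta+2^{-L})$.
\end{proof}

It remains to multiply these probabilities along a path of $T$. This is possible for the forks at which the path rejects the edge, because the later events can be stated in a graph from which that edge has been deleted.

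\begin{theorem}\label{thm:tree}
Consider any graph, costs and budget, with $\phi$-random reliabilities. If
\[
\eps\le\frac{1}{48\,\phi\,m^3L^2},
\]
then Algorithm~\ref{alg:bb} selects at most $8(m+1)$ nodes in expectation, whichever $\eps$-accurate bounds it uses.
\end{theorem}

\begin{proof}
For a leaf $u$ of $T$, consider the forks $v$ on the path from the root to $u$ at which the path continues to $v^0$. Let $D(u)$ be the set of edges on which these forks branch. The paths to two different leaves separate at a fork, and the edge of that fork belongs to exactly one of the two sets. Hence $u\mapsto D(u)$ is injective.

Fix a set $D=\{e_1<\dots<e_d\}\subseteq E$. Let $H_j=E\setminus\{e_1,\dots,e_{j-1}\}$, and let $\mathcal{A}_j$ be the event that $e_j$ is critical in $H_j$. Suppose that $D=D(u)$ for some leaf $u$. The fork $v$ on its path that branches on $e_j$ has already rejected $e_1,\dots,e_{j-1}$, so $K_v\subseteq H_j$. By Lemma~\ref{lem:fork}, all of $\mathcal{A}_1,\dots,\mathcal{A}_d$ occur.

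The events $\mathcal{A}_{j+1},\dots,\mathcal{A}_d$ do not depend on $p_{e_j}$. Conditioning on all the other reliabilities and applying Lemma~\ref{lem:rare}, we get
\[
\mathbb{P}[\mathcal{A}_j\cap\dots\cap\mathcal{A}_d]\le\pi\cdot\mathbb{P}[\mathcal{A}_{j+1}\cap\dots\cap\mathcal{A}_d].
\]
Thus $D$ arises from a leaf with probability at most $\pi^{d}$, and the expected number of leaves is at most
\[
\sum_{D\subseteq E}\pi^{|D|}=(1+\pi)^m\le\exp\bigl(48\phi m^3L^2\eps+\phi m^2L\,2^{-L}\bigr)\le\exp(2)<8 .
\]
Each path from the root to a leaf has at most $m+1$ nodes.
\end{proof}

\subsection{Local bounds from the composition sequence}\label{sec:bounds}

A multiplicative approximation of $\rho_v$ does not give \eqref{eq:accurate}, because $\Rel(K_v)-\rho_v$ can be exponentially smaller than $\rho_v$. We must also approximate the loss
\[
Q(F)=\Rel(K_v)-\Rel(F).
\]
This can be done without subtracting. If $W$ is the random set of surviving edges and $F\subseteq K_v$, then $Q(F)$ is the probability that $W\cap K_v$ connects $V$ while $W\cap F$ does not. We therefore run the reliability recursion on both networks at once. The states are the usual partitions of the terminals, as in~\cite{GM}, and the lists of partial solutions are kept short by the standard trimming technique~\cite{IK,Woe}.

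\begin{lemma}\label{lem:dp}
Fix $t$. On graphs of treewidth at most $t$, for $0<\eps\le1$, an $\eps$-accurate bound for any node can be computed in time polynomial in the input size and $1/\eps$.
\end{lemma}

\begin{proof}
In polynomial time we can construct a rooted binary tree whose leaves are the edges of $G$, with the following property~\cite{Bod,RS10}. If $E_a$ is the set of leaves below a tree vertex $a$, then at most $t+1$ vertices of $G$ meet both $E_a$ and $E\setminus E_a$. For a series-parallel graph, its sequence of compositions is such a tree. Let $V_a$ be the set of vertices that meet $E_a$, and fix a vertex $z\in V$. The \emph{terminals} of $a$ are the vertices of $V_a$ that meet $E\setminus E_a$ or equal $z$.

The \emph{type} of a set $S\subseteq E_a$ is ``failed'' if some component of $(V_a,S)$ contains no terminal. Otherwise it is the partition of the terminals into components. The number of types is bounded in terms of $t$. At the root the only terminal is $z$, so $S$ has failed exactly when it does not connect $V$.

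Let $a$ have children $a'$ and $a''$. Every vertex of $V_{a'}$ that lies in $V_{a''}$ or is a terminal of $a$ is a terminal of $a'$, and symmetrically for $a''$. Consequently, for $S'\subseteq E_{a'}$ and $S''\subseteq E_{a''}$, the type of $S'\cup S''$ is determined by the types of $S'$ and $S''$. It is failed if either of them is, and otherwise it is read from the join of the two partitions.

Call $F$ \emph{admissible at $a$} if $I_v\cap E_a\subseteq F\subseteq K_v\cap E_a$. Its \emph{profile} is the joint distribution of the types of $W\cap F$ and $W\cap K_v\cap E_a$. This is a vector with at most $d=d(t)$ entries, each a multiple of $2^{-mL}$ in $[0,1]$. By independence, the profile of $F'\cup F''$ is a bilinear function, with nonnegative coefficients, of the profiles of $F'$ and $F''$.

Put $\delta=\eps/2$ and $\gamma=\delta/(2m)$. We build a list $\mathcal{L}_a$ of admissible sets, with their exact profiles and costs. At a leaf it contains all admissible sets, of which there are at most two. At any other $a$, form all unions of a member of $\mathcal{L}_{a'}$ and a member of $\mathcal{L}_{a''}$. Classify these unions by rounding each nonzero profile entry down to a power of $1+\gamma$, leaving zeros unchanged, and keep a cheapest union from each class. Each list has $O((mL/\gamma)^{d})$ members, so the construction takes polynomial time.

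By induction, every $F$ admissible at $a$ has a representative $\tilde F\in\mathcal{L}_a$ such that $c(\tilde F)\le c(F)$ and the two profiles agree entrywise within a factor $(1+\gamma)^{|E_a|-1}$. Indeed, the bilinear map multiplies the factors of the two children, and trimming contributes one more factor $1+\gamma$. At the root the factor is at most $\exp(\delta/2)\le1+\delta$, and both $\Rel(F)$ and $Q(F)$ are sums of profile entries.

Let $F^*$ be a best design of $v$. Let $\hat F$ be the most reliable member of the root list with cost at most $b$. It is at least as reliable as the representative of $F^*$, so
\[
\Rel(\hat F)\le\rho_v\le(1+\delta)\Rel(\hat F),\qquad Q(F^*)\le Q(\hat F)\le(1+\delta)Q(F^*).
\]
We return
\[
U_v=\Rel(\hat F)+\delta\min\{\Rel(\hat F),Q(\hat F)\}.
\]
The difference $\rho_v-\Rel(\hat F)=Q(\hat F)-Q(F^*)$ is at most $\delta\Rel(\hat F)$ and at most $\delta Q(\hat F)$, so $U_v\ge\rho_v$. Since $\Delta_v=\min\{\rho_v,Q(F^*)\}$, we also have $U_v\le\rho_v+\delta(1+\delta)\Delta_v\le\rho_v+\eps\Delta_v$.
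\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $t$, there is a deterministic algorithm that solves \eqref{eq:problem} exactly on graphs of treewidth at most $t$ and has the following property. For every such graph, all costs and every budget, its expected running time under $\phi$-random reliabilities is polynomial in the input size and $\phi$. In particular, the problem on series-parallel graphs in the uniform model is solvable in expected polynomial time.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:bb} with $\eps=1/(48\phi m^3L^2)$ and the bounds of Lemma~\ref{lem:dp}. Store $\mathcal{O}$ in a heap, which never has more than $2^m$ elements. The work per selected node is then bounded by a polynomial that does not depend on the drawn values, and Theorem~\ref{thm:tree} applies. Series-parallel graphs have treewidth at most two.
\end{proof}

\subsection{Necessity of the hypotheses}\label{sec:limits}

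Both reductions below use designs with exactly $n$ edges. Such a design $F$ has a single cycle $C$, and it stays connected exactly when no edge fails or only one edge of $C$ fails. In terms of the odds $r_e=q_e/p_e$,
\begin{equation}\label{eq:unicyclic}
\Rel(F)=\Bigl(1+\sum_{e\in C}r_e\Bigr)\prod_{e\in F}p_e .
\end{equation}

\subsubsection{Prescribed reliabilities}

With unit costs and $b=n-1$, problem \eqref{eq:problem} is a maximum spanning tree problem. One more edge makes it hard.

\begin{theorem}\label{thm:np}
Problem \eqref{eq:problem} is $\mathcal{NP}$-hard on simple outerplanar series-parallel graphs, with unit costs, budget $b=n$ and all reliabilities in $[0.9,1)$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition}~\cite{GJ}. Given positive integers $a_1,\dots,a_k$ with even sum $2S$, we must decide whether some of them sum to $S$. We may assume $k\ge28$. Put $\beta=1/(k+2)$ and $d_i=\beta a_i/S$, so that $d_i\le2\beta\le1/15$.

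Take a cycle $u_0u_1\cdots u_ku_0$ whose edges have odds $\beta$. For $i=1,\dots,k$, add a vertex $z_i$ and edges $u_{i-1}z_i$ and $z_iu_i$, with respective odds
\[
\alpha_i=(1+\beta)\exp(d_i/2)-1,\qquad\alpha_i'=\beta+d_i-\alpha_i .
\]
This graph is outerplanar and series-parallel, and $n=2k+1$. We use these real values first and round them at the end. Since $\alpha_i-\beta=(1+\beta)(\exp(d_i/2)-1)$ lies strictly between $0.5d_i$ and $0.6d_i$, we have
\[
0<\alpha_i'<\beta<\alpha_i<3\beta\le1/10 .
\]
So all reliabilities $p_e=1/(1+r_e)$ lie in $(10/11,1)$. The product of the $n$ largest is
\[
P=(1+\beta)^{-(k+1)}\prod_{i=1}^k(1+\alpha_i')^{-1}\ge\exp(-2).
\]

An optimal design has exactly $n$ edges. Consider a design with $n$ edges whose cycle contains $u_ku_0$. Let $J$ be the set of indices $i$ for which the cycle visits $z_i$, and let $x=\sum_{i\in J}d_i$. Every other $z_i$ is attached by one edge, and the better choice is the edge with odds $\alpha_i'$. With these choices, \eqref{eq:unicyclic} gives the reliability $P\,h(x)$, where
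\[
h(x)=(2-\beta+x)\exp(-x/2).
\]
In any other design with $n$ edges the cycle is a triangle, and the reliability is at most $P(1+4\beta)\le P\,h(0)$.

Put $y=(x-\beta)/2$, so that $|y|\le\beta/2$. Then
\[
h(x)=h(\beta)(1+y)\exp(-y)\le h(\beta)(1-y^2/4).
\]
We have $x=\beta$ exactly when $\sum_{i\in J}a_i=S$, and otherwise $|y|\ge\beta/(2S)$. Also $h(\beta)\ge1$. Hence a solution of the \textsc{Partition} instance gives a design of reliability $P\,h(\beta)$, while every design with $n$ edges whose cycle does not encode a solution has reliability at most $P\,h(\beta)-g$, where $g=\beta^2/(120S^2)$.

Now replace each $p_e$ by a multiple of $2^{-L}$ in $[0.9,1)$ within distance $g/(3m)$. This takes polynomial time, with $L=O(\log(kS))$. Each $\Rel(F)$ changes by at most $g/3$, because its partial derivatives lie in $[0,1]$. So if the \textsc{Partition} instance has a solution, every optimal design exhibits one.
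\end{proof}

\subsubsection{Graphs of unbounded treewidth}

Theorem~\ref{thm:tree} holds for every graph, so one may hope to extend Theorem~\ref{thm:main} to other classes. Among minor-closed classes this is impossible, even for the distribution of~\cite{BMMR}.

\begin{theorem}\label{thm:planar}
Suppose that $\mathcal{NP}\ne\mathcal{RP}$, and let $\mathcal{G}$ be a minor-closed class of graphs. In the uniform model, problem \eqref{eq:problem} can be solved exactly in expected polynomial time, for all graphs in $\mathcal{G}$ and all costs and budgets, if and only if $\mathcal{G}$ has bounded treewidth.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If the treewidth is unbounded, then $\mathcal{G}$ contains every planar graph~\cite{RS5}. We show that an algorithm as in the statement would find Hamiltonian cycles in planar graphs, which is $\mathcal{NP}$-hard~\cite{GJT}.

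Let $\Gamma$ be a simple connected planar graph with $k\ge3$ vertices, and hence fewer than $3k$ edges. Replace each edge by a \emph{link}: a path of $N$ edges of cost $0$, in series with a bundle of $N$ parallel edges of cost $1$. The resulting graph is planar. Set $b=k$ and draw the reliabilities from the uniform model, with the least admissible $L$. The odds are then independent, lie in $(0,1/9]$, and have a common mean $\mu\ge1/20$.

Let $\theta=1/(4k^2)$. Call the draw \emph{typical} if, in every link, the odds along the path sum to a number in $[(1-\theta)N\mu,(1+\theta)N\mu]$ and the bundle has an edge with $p_e\ge1-\theta$. In a given link, the first condition fails with probability $O(k^4/N)$ by Chebyshev's inequality. The second fails with probability at most $(1-\theta)^N$. If $N$ is a sufficiently large constant multiple of $k^5$, the draw is typical with probability at least $3/4$, and $N\mu\ge2k$.

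An optimal design contains all edges of cost $0$ and exactly $k$ others, so it has as many edges as the graph has vertices. Its cycle either consists of two parallel edges or follows a cycle of $\Gamma$. Let $P$ be the product of the reliabilities of the edges of cost $0$, and suppose that the draw is typical. By \eqref{eq:unicyclic}, a Hamiltonian cycle of $\Gamma$ yields a design of reliability at least
\[
P(1-\theta)^{k+1}kN\mu\ \ge\ PN\mu\,(k-\tfrac13).
\]
A design of the above form whose cycle does not follow a Hamiltonian cycle has reliability at most
\[
P\bigl(1+\tfrac k9+(k-1)(1+\theta)N\mu\bigr)\ \le\ P\bigl(k+(k-\tfrac{11}{12})N\mu\bigr)\ \le\ PN\mu\,(k-\tfrac5{12}).
\]
So if $\Gamma$ is Hamiltonian and the draw is typical, every optimal design exhibits a Hamiltonian cycle. Stop the algorithm after four times its expected time bound, and accept only if its output exhibits one. By Markov's inequality, a Hamiltonian graph is accepted with probability at least $1/2$. No other graph is ever accepted. Hence $\mathcal{NP}=\mathcal{RP}$.
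\end{proof}

\subsubsection{Comparison with the knapsack problem}

Two examples delimit the analogy with random knapsack problems.

\begin{remark}\label{rem:pareto}
Theorem~\ref{thm:main} cannot be obtained by listing the Pareto-optimal designs, as in~\cite{BV1}. Put $k$ bundles in series, where bundle $j$ has $jk^3$ edges of cost $0$ and one edge of cost $2^{k-j}$. Let $Z_j$ be the product of the failure probabilities of its free edges. In the uniform model, $\ln(Z_j/Z_{j+1})$ has mean at least $2k^3$ and variance $O(k^4)$. So with probability $1-O(1/k)$ we have $Z_{j+1}\le Z_j/10$ for all $j$. With all free edges present, buying the paid edge of bundle $j$ raises $\ln\Rel$ by an amount between $Z_j/2$ and $2Z_j$. That edge then costs more, and gains more, than all later paid edges together. Hence all $2^k$ choices are Pareto-optimal for cost and reliability, although $m=O(k^5)$. The optimum is not isolated in the sense of~\cite{BV2} either, since removing a free edge changes its reliability by at most $10^{1-k^3}$.
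\end{remark}

\begin{remark}\label{rem:two}
The budget cannot be replaced by the arbitrary linear constraints allowed in the formulation of~\cite{BMMR}. Two constraints already give a hard problem on two vertices. Given positive integers $a_1,\dots,a_{2k}$ with sum $2S$, take $2k$ parallel edges and require
\[
\sum_{e\in F}a_e\le S,\qquad\sum_{e\in F}(2S-a_e)\le(2k-1)S .
\]
These imply $|F|\le k$. Equality is possible exactly when some $k$ of the integers sum to $S$, which is $\mathcal{NP}$-complete to decide~\cite{GJ}. Draw each $q_e$ from $[\frac14,\frac14+\frac1{8k}]$, so that $\phi=O(k)$. Then any $k$ edges are more reliable than any $k-1$, and the optimum answers the question for every draw.
\end{remark}

\section{Conclusions and possible extensions}\label{sec:concl}

Selecting the most reliable subgraph of a series-parallel graph is hard in the worst case, even under a cardinality constraint. A perturbation of the reliabilities of inverse-polynomial size removes this hardness, for arbitrary costs and on every class of bounded treewidth. The analysis also gives a theoretical counterpart to the observation in~\cite{BMMR} that bounds should be refined locally. If each bound is accurate on the scale of its own node, the tree has linear expected size on every graph.

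These are complexity results, and we report no experiments. The polynomial in Lemma~\ref{lem:dp} has high degree, and we do not claim that the concave envelopes of~\cite{BMMR} satisfy \eqref{eq:accurate}. Since Theorem~\ref{thm:tree} does not depend on how the bounds are obtained, any cheaper relaxation of this accuracy would give a faster algorithm. We do not know whether the degree of the polynomial can be made independent of the treewidth.

Two related problems remain open in the random model. One is to minimize cost subject to a lower bound on the reliability. The other is $K$-terminal reliability, for which Lemma~\ref{lem:concave} fails: two edges in series may be valuable together while each is useless alone.

\end{document}
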